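\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\spn}{span}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\begin{center}
{\Large \textbf{Universal approximation theorems for neural networks with
weights from the unit sphere of a dual space}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\smallskip

\textbf{Abstract.} We ask which activation functions remain universal when
every weight of a shallow network on a normed space must be a functional of
norm exactly one. We prove that all continuous nonpolynomial functions remain
universal if and only if $\cos t$ and $e^{t}$ do, and that all mean-periodic
functions fail if and only if $|\cos t|$ fails. For every algebraic unit
sphere we determine the failing functions completely. They form one of three
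classes, and the largest occurs exactly when the sphere is hyperbolic. For the
$l_{q}$ and Schatten norms in finite dimensions, the answer depends on whether
$q\in\{1,2,\infty\}$, $q$ is another rational number, or $q$ is irrational.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A hidden neuron of a feedforward neural network takes a linear measurement of
its input, subtracts a threshold and applies an activation function. The
measurement has a direction and a size. The direction selects a feature of the
input, while the size stretches or compresses the activation function. With one
hidden layer and inputs $x\in\R^{d}$, the network computes
\begin{equation*}
\sum_{i=1}^{r}c_{i}\sigma(w^{i}\cdot x-\theta_{i}),\qquad
w^{i}\in\R^{d},\quad c_{i},\theta_{i}\in\R. \tag{1.1}
\end{equation*}
Throughout the paper, activation functions $\sigma:\R\to\R$ are continuous.
By the \textit{universal approximation theorem} of Leshno, Lin, Pinkus and
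Schocken \cite{Leshno}, the functions (1.1) are dense in $C(K)$ for all compact
$K\subset\R^{d}$ precisely when $\sigma$ is not a polynomial.

Ismailov \cite{Ism} extended this theorem to inputs from a topological vector
space $X$ with the Hahn--Banach extension property, the weights being
functionals $f\in X^{\ast}$. A remark in \cite{Ism} adds that the functionals
may be normalized, and in particular taken from a sphere. The argument given
there multiplies each normalized functional by further scalars, so it restricts
only the directions. Fixing the sizes as well is a different matter. If
$\sigma(t)=\cos t$ and all $w^{i}$ have Euclidean length one, then every
function (1.1) solves $\Delta u+u=0$, and density is lost. On the other hand,
we will see that for $d\geq2$ the same activation function is universal with
weights from the unit sphere of the $l_{\sqrt{2}}$ norm.

This leads to the following question. Let $X\neq\{0\}$ be a real normed space,
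let $S=\{f\in X^{\ast}:\|f\|=1\}$, and put
\begin{equation*}
\mathcal{N}(\sigma,S)=\spn\{\sigma(f(x)-\theta):f\in S,\ \theta\in\R\}.
\end{equation*}
We call $\sigma$ \textit{universal} (for $S$) if $\mathcal{N}(\sigma,S)$ is
dense in $C(K)$ for every compact $K\subset X$, and \textit{exceptional}
otherwise. \textit{How does the class of exceptional functions depend on the
norm?}

Two bounds are easy. Every polynomial is exceptional, and every exceptional
function is \textit{mean-periodic}, that is, its translates do not span a dense
subspace of $C(\R)$. We show that, for an arbitrary norm, three test functions
decide whether these bounds are attained (Theorem 2.2):

\begin{itemize}
\item Only polynomials are exceptional if and only if $\cos t$ and $e^{t}$ are
universal. This is always so when $\dim X=\infty$.

\item All mean-periodic functions are exceptional if and only if $|\cos t|$ is
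exceptional.
\end{itemize}

In finite dimensions, both statements come from a description of the
exceptional functions in terms of the complex hypersurface generated by $S$
(Theorem 2.1). The description is complete for all norms outside one class of
transcendental spheres, for which we obtain a necessary condition and a
sufficient condition. In particular, it is complete for all algebraic spheres,
all $l_{q}$ norms and all Schatten norms (see Section 3).

Restrictions on the size of the weights have been studied before. Stinchcombe
and White \cite{SW} gave sufficient conditions for density with bounded
weights. Ito \cite{Ito1,Ito2} studied approximation ``without scaling'', which
corresponds to the Euclidean sphere, and gave sufficient conditions, including
one on the support of the Fourier transform of $\sigma$. Pinkus
\cite[Section 3]{Pinkus} applied Schwartz's theory of mean-periodic functions
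\cite{Schwartz} and showed that dilations are not needed when $\sigma$ is not
mean-periodic. The upper bound above is essentially this observation. Ridge
functions on Banach spaces were treated by Sun and Cheney \cite{Sun}, and
recent extensions of \cite{Ism} include \cite{BG,Ism2,Ism3}. We do not know of
earlier work on how the universal activation functions depend on the norm.

Several ideas in the proofs are classical. The passage from a real sphere to a
complex variety in the zero set of a Fourier transform is familiar from the
Pompeiu problem \cite{BST}. The multiplier in Step 3 below is Ingham's
\cite{Ingham}, and such multipliers were applied to M\"{u}ntz approximation in
one variable by Luxemburg and Korevaar \cite{LK}. Our hyperbolicity condition
extends the real zero condition of Helton and Vinnikov \cite{HV}, which is the
inhomogeneous form of G\aa rding's notion of a hyperbolic polynomial
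\cite{Garding}.

\bigskip

\begin{center}
{\large \textbf{2. Main results}}
\end{center}

Let $T(\sigma)$ be the closure of the complex span of the translates of
$\sigma$ under uniform convergence on compact subsets of $\R$. Suppose that
$\sigma$ is mean-periodic. Then for each $\lambda\in\C$ there is an integer
$m(\lambda)\geq0$ such that $t^{k}e^{i\lambda t}\in T(\sigma)$ exactly when
$0\leq k<m(\lambda)$. Schwartz's theorem \cite{Schwartz} states that these
functions span a dense subspace of $T(\sigma)$. We list the \textit{nonzero}
numbers $\lambda$, each repeated $m(\lambda)$ times, as
$\lambda_{1},\lambda_{2},\ldots$ and call them the \textit{frequencies} of
$\sigma$. Thus $\sigma$ is a polynomial if and only if it has no frequencies,
and an exponential polynomial if and only if it has finitely many. The
frequencies of a periodic function are the nonzero ones present in its Fourier
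series. We will need the \textit{M\"{u}ntz condition}
\begin{equation*}
\sum_{n}\frac{1}{|\lambda_{n}|}<\infty. \tag{2.1}
\end{equation*}

When $\dim X=d<\infty$, we identify $X$ and $X^{\ast}$ with $\R^{d}$ and write
$|\cdot|$ for the Euclidean norm on $\C^{d}$. Let $V$ be the set of common
zeros of all entire functions on $\C^{d}$ that vanish on $S$. It may happen
that $V=\C^{d}$. We call $S$ \textit{hyperbolic} if $0\notin V$ and
$\zeta u\notin V$ for all $u\in\R^{d}$ and $\zeta\in\C\setminus\R$. Finally,
put
\begin{equation*}
\Gamma=
\begin{cases}
\{0\} & \text{if $\cos t$ and $e^{t}$ are both universal,}\\
\R & \text{if $\cos t$ is exceptional and $e^{t}$ is universal,}\\
i\R & \text{if $\cos t$ is universal and $e^{t}$ is exceptional,}\\
\C & \text{if $\cos t$ and $e^{t}$ are both exceptional.}
\end{cases}
\end{equation*}

\bigskip

\textbf{Theorem 2.1.} \textit{Let $S$ be the unit sphere of a norm on $\R^{d}$.
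Every exceptional function is mean-periodic and has all its frequencies in
$\Gamma$. Conversely, let $\sigma$ be mean-periodic with all its frequencies in
$\Gamma$.}

(i) \textit{If $0\in V$, then $\sigma$ is exceptional if and only if it has
finitely many frequencies.}

(ii) \textit{If $0\notin V$ and $S$ is not hyperbolic, then $\sigma$ is
exceptional if and only if (2.1) holds.}

(iii) \textit{If $S$ is hyperbolic, then $\sigma$ is exceptional provided that
$\Gamma\neq\R$ or (2.1) holds.}

\bigskip

Let $\B_{d}$ denote the algebra of entire functions of exponential type on
$\C^{d}$ that are bounded on $\R^{d}$. It contains the Fourier transform
$\widehat{\mu}(z)=\int e^{iz\cdot x}d\mu(x)$ of every compactly supported
measure $\mu$. Fix $\varphi\in C_{0}^{\infty}(\R^{d})$ with
$\widehat{\varphi}(0)=1$. Divisibility always refers to the ring of entire
functions. Besides basic properties of analytic sets \cite{Chirka}, we use the
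following known results.

\begin{itemize}
\item[(A)] (Phragm\'{e}n--Lindel\"{o}f and Paley--Wiener; see
\cite[Chapter 6]{Boas}, \cite[Theorem 7.3.1]{Hor}.) If $F\in\B_{d}$, then
$|F(z)|\leq e^{\tau|\im z|}\sup_{\R^{d}}|F|$ for some $\tau$. If $F$ is entire
and $|F(z)|\leq C(1+|z|)^{N}e^{\tau|\im z|}$, then $F\widehat{\varphi}$ is the
Fourier transform of a function in $C_{0}^{\infty}(\R^{d})$.

\item[(B)] (See \cite[Chapters 2 and 6]{Boas}.) A nonzero function in $\B_{1}$
has $O(r)$ zeros in the disc $|\zeta|\leq r$ as $r\to\infty$, and its nonzero
zeros $\zeta_{j}$ satisfy $\sum_{j}|\im(1/\zeta_{j})|<\infty$. Zeros are
counted with multiplicity.

\item[(C)] (Lelong and Stoll; see \cite[Chapter 3]{LG}.) Suppose an analytic
hypersurface in $\C^{d}$ lies in the zero set of a nonzero entire function of
order at most one. Then this hypersurface, with each component counted once, is
the zero divisor of an entire function of order at most one.

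\item[(D)] (Remez inequality.) If $E\subset[-1,1]^{d}$ has measure at least
$\delta>0$, then every polynomial $\Pi$ of degree at most $n$ satisfies
$\max_{z\in\C^{d},|z|\leq1}|\Pi(z)|\leq C^{n}\sup_{E}|\Pi|$, where
$C=C(d,\delta)$. The bound on the real cube is due to Brudnyi and Ganzburg
\cite{BrG}. Bernstein's growth estimate, applied in each variable, extends it
to the complex ball.
\end{itemize}

If $0\neq F\in\B_{d}$, then (B) applies to $\zeta\mapsto F(\zeta u)$ for each
$u\in\R^{d}$ with $F(u)\neq0$, hence for almost every $u\in\R^{d}$.

\bigskip

\textbf{Proof of Theorem 2.1.} We divide the proof into seven steps.

\textit{Step 1: Duality.} We claim that $\sigma$ is exceptional if and only if
it is mean-periodic and there is a nonzero $F\in\B_{d}$ such that
\begin{equation*}
\zeta\mapsto F(\zeta w)\text{ vanishes at }\lambda\text{ to order at least }
m(\lambda)\qquad(w\in S,\ \lambda\neq0). \tag{2.2}
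\end{equation*}
If $\sigma$ is exceptional, some compactly supported measure $\mu\neq0$
annihilates $\mathcal{N}(\sigma,S)$. It then annihilates $h(w\cdot x)$ for all
$h\in T(\sigma)$ and $w\in S$. If $\sigma$ were not mean-periodic, we could
take $h(t)=e^{i\zeta t}$ with any $\zeta$ and conclude that $\widehat{\mu}=0$
on $\R^{d}$. So $\sigma$ is mean-periodic, and the choice
$h(t)=t^{k}e^{i\lambda t}$ gives (2.2) for $F=\widehat{\mu}$.

Conversely, given $F$, by (A) we have
$z_{1}^{m(0)}F\widehat{\varphi}=\widehat{\mu}$ for a nonzero compactly
supported complex measure $\mu$. This measure annihilates
$(w\cdot x)^{k}e^{i\lambda w\cdot x}$ for all $w\in S$, $\lambda\in\C$ and
$k<m(\lambda)$. By Schwartz's theorem it annihilates $\mathcal{N}(\sigma,S)$.
This proves the claim.

Let $\Gamma'$ consist of $0$ and of all $\lambda\neq0$ such that some nonzero
function in $\B_{d}$ vanishes on $\lambda S$. This set is invariant under
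multiplication by real numbers. It is also invariant under conjugation, as one
sees by passing from $F$ to $\overline{F(\bar{z})}$. By the claim, the
frequencies of any exceptional function lie in $\Gamma'$. Moreover, since
$S=-S$,
\begin{equation*}
\cos t\text{ is exceptional}\iff1\in\Gamma',\qquad
e^{t}\text{ is exceptional}\iff i\in\Gamma'. \tag{2.3}
\end{equation*}
If $\Gamma'=\{0\}$, then $\Gamma=\{0\}$, the exceptional functions are the
polynomials, and the theorem holds. From now on we assume that
$\Gamma'\neq\{0\}$. Then some nonzero entire function $F_{0}$ of exponential
type vanishes on $S$.

\bigskip

\textit{Step 2: The hypersurface $V$.} Only finitely many irreducible
components of $\{F_{0}=0\}$ meet the compact set $S$. Choose among them a
minimal family $V_{1},\ldots,V_{L}$ that covers $S$. Each set
$U_{k}=S\setminus\bigcup_{l\neq k}V_{l}$ is nonempty, open in $S$ and contained
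in $V_{k}$. Hence $\Omega_{k}=\{tw:t>0,\ w\in U_{k}\}$ is a nonempty open
subset of $\R^{d}$. Since $F_{0}$ cannot vanish on $\Omega_{k}$, the set
$V_{k}$ is not a cone, that is, not a union of complex lines through $0$.

We show that $V=V_{1}\cup\cdots\cup V_{L}$. The union is the zero set of an
entire function by (C), so it contains $V$. For the reverse inclusion, suppose
that an entire function vanishes on $S$ but not on all of $V_{k}$. Then $U_{k}$
lies in an analytic set of codimension at least two, which is a countable union
of complex manifolds of codimension at least two. Near a real point, such a
manifold lies in the common zero set of two holomorphic functions with
independent differentials. Among the real and imaginary parts of their
restrictions to $\R^{d}$, two have independent differentials at that point.
Thus $U_{k}$ is covered by countably many smooth submanifolds of $\R^{d}$ of
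codimension two. Then $\Omega_{k}$ has measure zero, a contradiction.

By (C), there is an entire function $p$ of order at most one with zero set $V$
that vanishes to order one along each $V_{k}$. Put
\begin{equation*}
P(z)=p(z)p(-z),\qquad P_{\lambda}(z)=P(z/\lambda)\quad(\lambda\neq0).
\end{equation*}
Since $V=-V$, the even function $P$ has zero set $V$ and vanishes to order two
along each $V_{k}$. We claim that a mean-periodic $\sigma$ is exceptional if
and only if
\begin{equation*}
\text{some nonzero }F\in\B_{d}\text{ is divisible by }
P_{\lambda_{1}}\cdots P_{\lambda_{n}}\text{ for every }n. \tag{2.4}
\end{equation*}
Clearly (2.4) implies (2.2). For the converse we need two consequences of the
fact that $V_{k}$ is not a cone.

First, let $D=\sum_{j}z_{j}\partial/\partial z_{j}$. Then $Dp$ does not vanish
identically on $V_{k}$. Otherwise $D$ would be tangent to $V_{k}$ on the dense
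open subset where $dp\neq0$. For $z$ in this subset we would have
$\zeta z\in V_{k}$ for $\zeta$ near $1$, hence for all $\zeta$, and $V_{k}$
would be a cone.

Second, the group $\{c\neq0:cV_{k}=V_{k}\}$ is finite. Otherwise it would have
infinitely many elements in the closed unit disc. Then for each $z\in V_{k}$
the analytic set $\{\zeta:\zeta z\in V_{k}\}$ would be all of $\C$. Let $M$ be
the sum of the orders of these $L$ groups. A given irreducible hypersurface
equals $\lambda V_{k}$ for at most $M$ pairs $(\lambda,k)$.

Now let $F\neq0$ satisfy (2.2), fix $\lambda\neq0$, and put
$G(z)=F(\lambda z)$. For $j<m(\lambda)$ the function $D^{j}G$ vanishes on $S$,
and therefore on $V$. If $G$ vanishes along $V_{k}$ to order exactly $j$, then
near a generic point of $V_{k}$ we have $G=p^{j}h$ with $h$ zero-free, and
$D^{j}G=j!\,(Dp)^{j}h\neq0$ at that point. Hence $j\geq m(\lambda)$. So $F$
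vanishes to order at least $m(\lambda)$ along each $\lambda V_{k}$, and
$F^{2M}$ is divisible by every product in (2.4). The same argument shows that
$P_{\lambda}$ divides a nonzero element of $\B_{d}$ whenever
$0\neq\lambda\in\Gamma'$.

\bigskip

\textit{Step 3: Functions of convergence class.} For an entire function $Q$,
put $\omega_{Q}(r)=\max_{|z|\leq r}\log^{+}|Q(z)|$. We say that $Q$ is of
\textit{convergence class} if $\int_{1}^{\infty}\omega_{Q}(r)r^{-2}dr<\infty$.
Since $\omega_{Q}$ is nondecreasing, this implies $\omega_{Q}(r)=o(r)$.

Every $Q\neq0$ of convergence class divides a nonzero element of $\B_{d}$. To
see this, let $r_{k}=\inf\{r\geq1:\omega_{Q}(r)\geq k\}$ for $k\geq1$. Then
$\sum_{k}1/r_{k}=\int_{1}^{\infty}\lfloor\omega_{Q}(r)\rfloor r^{-2}dr<\infty$.
Put
\begin{equation*}
s(z)=\prod_{j=1}^{d}\frac{\sin z_{j}}{z_{j}},\qquad
\Phi(z)=\prod_{k}s\big(e\sqrt{d}\,z/r_{k}\big).
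\end{equation*}
The function $\Phi$ is of exponential type and $\Phi(0)=1$. For real $x$ we
have $|s(x)|\leq\min(1,\sqrt{d}/|x|)$, so
$|\Phi(x)|\leq e^{-\lfloor\omega_{Q}(|x|)\rfloor}$ when $|x|\geq1$. Hence
$Q\Phi\in\B_{d}$.

We next give a condition under which $P$ is of convergence class. The function
$\zeta\mapsto P(\zeta z)$ is even and of order at most one. Unless it vanishes
identically, Hadamard's theorem in the variable $\zeta^{2}$ gives
\begin{equation*}
P(\zeta z)=c(z)\zeta^{k(z)}\prod_{j}\big(1-a_{j}(z)^{2}\zeta^{2}\big),\qquad
\sum_{j}|a_{j}(z)|^{2}<\infty, \tag{2.5}
\end{equation*}
where $\pm1/a_{j}(z)$ are its nonzero zeros. We claim that
\begin{equation*}
\sum_{j}|a_{j}(u)|<\infty\text{ for a.e. }u\in\R^{d}
\ \Longrightarrow\ P\text{ is of convergence class.} \tag{2.6}
\end{equation*}
Put $\omega(r,u)=\max_{|\zeta|\leq r}\log^{+}|P(\zeta u)|$ and
$J(u)=\int_{1}^{\infty}\omega(r,u)r^{-2}dr$. Since
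\begin{equation*}
\int_{0}^{\infty}\log(1+|a|^{2}r^{2})\,r^{-2}dr=\pi|a|,
\end{equation*}
the hypothesis and (2.5) show that $J(u)<\infty$ almost everywhere. Choose a
set $E\subset[-1,1]^{d}$ of positive measure on which $J$ is bounded, and let
$\psi(r)$ be the mean of $\omega(r,\cdot)$ over $E$. By Fubini's theorem,
$\int_{1}^{\infty}\psi(r)r^{-2}dr<\infty$.

Write $P=\sum_{n}\Pi_{n}$, where $\Pi_{n}$ is a homogeneous polynomial of
degree $n$. For each $r\geq1$, the inequality $\omega(r,u)\leq2\psi(r)$ holds
on a subset of $E$ with at least half the measure of $E$. On this subset,
Cauchy's inequality gives $|\Pi_{n}(u)|\leq r^{-n}e^{2\psi(r)}$. By (D),
\begin{equation*}
|\Pi_{n}(z)|\leq(C|z|/r)^{n}e^{2\psi(r)}\qquad(z\in\C^{d}),
\end{equation*}
with $C$ independent of $n$ and $r$. Summing over $n$, we get
$\omega_{P}(r/(2C))\leq\log2+2\psi(r)$. This proves (2.6).

\bigskip

\textit{Step 4: The equality $\Gamma'=\Gamma$.} If $\alpha,\beta\in\C$ are
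linearly independent over $\R$, then
\begin{equation*}
|a|\leq C_{\alpha,\beta}\big(|\im(a/\alpha)|+|\im(a/\beta)|\big)
\qquad(a\in\C). \tag{2.7}
\end{equation*}
Suppose that $\Gamma'$ contains two such numbers. By Step 2, $P_{\alpha}$
divides a nonzero $F\in\B_{d}$. The numbers $\alpha/a_{j}(u)$ are then among
the zeros of $\zeta\mapsto F(\zeta u)$, with multiplicities. By (B),
$\sum_{j}|\im(a_{j}(u)/\alpha)|<\infty$ for almost every $u\in\R^{d}$. The same
holds for $\beta$. By (2.7) and (2.6), $P$ is of convergence class.

Whenever $P$ is of convergence class, so is every $P_{\lambda}$, and Step 3
gives $\Gamma'=\C$. The only other possibility is that $\Gamma'$ is a single
real line through $0$. Being invariant under conjugation, this line is $\R$ or
$i\R$. In view of (2.3), $\Gamma'=\Gamma$ in all cases. This proves the first
assertion of the theorem. We have also shown that
\begin{equation*}
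\Gamma=\C\iff P\text{ is of convergence class.} \tag{2.8}
\end{equation*}
In the remaining steps, $\sigma$ is mean-periodic with frequencies in $\Gamma$.

\bigskip

\textit{Step 5: Part (i) and necessity in part (ii).} Let $0\in V$. Each
$P_{\lambda_{n}}$ vanishes at the origin, where a nonzero entire function
vanishes to finite order. So (2.4) can hold only if there are finitely many
frequencies. In that case it does hold, because each $P_{\lambda_{n}}$ divides
a nonzero element of the algebra $\B_{d}$.

Now suppose that $0\notin V$, that $S$ is not hyperbolic, and that $F$
satisfies (2.4). For some $u\in\R^{d}$ the function $\zeta\mapsto P(\zeta u)$
has a nonreal zero. It is not identically zero, as $P(0)\neq0$. By Hurwitz's
theorem, a nonreal zero exists for all nearby $u$ as well, so we may assume
that $F(u)\neq0$. Let $\alpha$ be such a zero, and choose $\beta>0$ with
$\beta u\in S$. Each of the sequences $(\alpha\lambda_{n})$ and
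$(\beta\lambda_{n})$ is contained, with multiplicities, in the zero sequence of
$\zeta\mapsto F(\zeta u)$. Applying (B), and then (2.7) with $a=1/\lambda_{n}$,
we obtain (2.1).

\bigskip

\textit{Step 6: Sufficiency of the M\"{u}ntz condition.} Assume that
$0\notin V$ and that (2.1) holds. We prove (2.4). Multiply $P$ by a constant so
that $P(0)=1$. Since $P$ is even, $P(z)=1+O(|z|^{2})$ near the origin.

Suppose first that $\Gamma=\C$. By (2.8),
\begin{equation*}
I=\int_{0}^{\infty}\omega_{P}(r)r^{-2}dr<\infty. \tag{2.9}
\end{equation*}
The product $Q=\prod_{n}P_{\lambda_{n}}$ converges locally uniformly, and
$\omega_{Q}(r)\leq\sum_{n}\omega_{P}(r/|\lambda_{n}|)$. Hence
$\int_{0}^{\infty}\omega_{Q}(r)r^{-2}dr\leq I\sum_{n}1/|\lambda_{n}|<\infty$,
and Step 3 gives (2.4).

Suppose next that $\Gamma=\gamma\R$ with $\gamma\in\{1,i\}$, and put
$R=P_{\gamma}$. Among the nonzero functions $F=RH\in\B_{d}$ with $H$ entire,
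take one with the least order of vanishing at the origin. We show that
$F(0)\neq0$. Otherwise, for some $j$, the function
\begin{equation*}
R\,\partial_{j}H=\partial_{j}F-H\,\partial_{j}R
\end{equation*}
vanishes at the origin to smaller order than $F$. By the mean value inequality
for the entire function $H\partial_{j}R=F\partial_{j}R/R$,
\begin{equation*}
|H(z)\partial_{j}R(z)|\leq C\sup_{|y-z|\leq1}|F(y)|
\int_{|y-z|\leq1}\big|\nabla\log|R(y)|\big|\,dy, \tag{2.10}
\end{equation*}
where $dy$ is Lebesgue measure on $\C^{d}$.

To bound this integral, let $v$ be subharmonic on $\{|y|<3\}$ with $v(0)=0$ and
$v\leq1$. By Jensen's formula, its $L^{1}$ norm and its Riesz mass on
$\{|y|<2\}$ are bounded in terms of $d$. The Riesz decomposition then gives
$\int_{|y|<1}|\nabla v|\,dy\leq C_{d}$. For $r\geq1$, this applies to
$v(y)=(Cr^{2})^{-1}\log|R(ry)|$ with a large fixed $C$, since $R$ has order at
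most one. Hence the integral in (2.10) grows at most polynomially in $|z|$.
Using (A) for $F$ and Cauchy's inequality for $\partial_{j}F$, we get
\begin{equation*}
|R(z)\partial_{j}H(z)|\leq C(1+|z|)^{N}e^{\tau|\im z|}.
\end{equation*}
Thus $R\,\widehat{\varphi}\,\partial_{j}H\in\B_{d}$, which contradicts the
choice of $F$.

We may therefore assume that $F(0)=1$. For real $x$ and suitable $C,c>0$,
\begin{equation*}
|F(x)F(-x)|\leq e^{C\min(|x|^{2},1)},\qquad|s(x)|\leq e^{-c\min(|x|^{2},1)}.
\end{equation*}
Hence, by (A), for a large integer $N$ and some $\tau$,
\begin{equation*}
G(z)=F(z)F(-z)s(z)^{N}\quad\text{satisfies}\quad G(0)=1,\quad
|G(z)|\leq e^{\tau|\im z|}. \tag{2.11}
\end{equation*}
By (2.1), the product $\prod_{n}G(z/|\lambda_{n}|)$ is a nonzero element of
$\B_{d}$. Since $\lambda_{n}=\pm\gamma|\lambda_{n}|$, its $n$th factor is
divisible by $R(z/|\lambda_{n}|)=P_{\lambda_{n}}(z)$. This proves (2.4). Part
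(ii) follows, and so does part (iii) under condition (2.1).

\bigskip

\textit{Step 7: The hyperbolic case.} Let $S$ be hyperbolic and $\Gamma\neq\R$,
and again normalize $P(0)=1$. Take a nonzero compactly supported measure $\nu$
on $\R$ that annihilates $T(\sigma)$. The frequencies of $\sigma$ are among the
zeros of $\widehat{\nu}\in\B_{1}$, with multiplicities. If $\Gamma=i\R$, then
(B) gives (2.1), and Step 6 applies. So let $\Gamma=\C$, in which case (2.9)
holds.

Divide $\widehat{\nu}$ by a monomial to obtain $g_{0}\in\B_{1}$ with
$g_{0}(0)=1$. As in (2.11), with $d=1$, the even function
$g(\zeta)=g_{0}(\zeta)g_{0}(-\zeta)(\sin\zeta/\zeta)^{N}$ satisfies
$|g(\zeta)|\leq e^{\tau|\im\zeta|}$ for suitable $N$ and $\tau$. By Hadamard's
theorem,
\begin{equation*}
g(\zeta)=\prod_{l}\big(1-\zeta^{2}/b_{l}^{2}\big),\qquad
\sum_{l}|b_{l}|^{-2}<\infty,
\end{equation*}
where the sequence $(b_{l})$ can be chosen to contain all zeros of $g_{0}$, and
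thus all $\lambda_{n}$, with multiplicities. The product $F=\prod_{l}P_{b_{l}}$
converges locally uniformly, equals $1$ at the origin, and is divisible by
every $P_{\lambda_{1}}\cdots P_{\lambda_{n}}$. It remains to check that
$F\in\B_{d}$.

In (2.5) we now have $c(z)=1$ and $k(z)=0$. Rearranging an absolutely
convergent double product, we find
\begin{equation*}
F(z)=\prod_{l}\prod_{j}\Big(1-\frac{a_{j}(z)^{2}}{b_{l}^{2}}\Big)
=\prod_{j}g(a_{j}(z)),\qquad
|F(z)|\leq\exp\Big(\tau\sum_{j}|\im a_{j}(z)|\Big).
\end{equation*}
If $z\in\R^{d}$, then all $a_{j}(z)$ are real by hyperbolicity, and so
$|F(z)|\leq1$. For any $z\in\C^{d}$, Jensen's formula gives
\begin{equation*}
2\sum_{j}\log^{+}(r|a_{j}(z)|)\leq\omega_{P}(r|z|)\qquad(r>0).
\end{equation*}
Integrating against $r^{-2}dr$ over $(0,\infty)$, we obtain
$2\sum_{j}|a_{j}(z)|\leq I|z|$. Hence $F$ is of exponential type. Thus (2.4)
holds, and the theorem is proved.

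\bigskip

We now turn to arbitrary normed spaces.

\bigskip

\textbf{Theorem 2.2.} \textit{Let $X\neq\{0\}$ be a real normed space and $S$
the unit sphere of $X^{\ast}$.}

(a) \textit{The universal functions are exactly the nonpolynomial functions if
and only if $\cos t$ and $e^{t}$ are universal. This is the case whenever
$\dim X=\infty$.}

(b) \textit{The universal functions are exactly the functions that are not
mean-periodic if and only if $|\cos t|$ is exceptional.}

\bigskip

\textbf{Proof.} The ``only if'' parts are clear. Polynomials are exceptional,
as one sees by restricting networks to a line segment.

Let $\dim X=\infty$. We first recall the standard fact that each
$f\in X^{\ast}$ with $\|f\|<1$ can be approximated by elements of $S$ uniformly
on a compact set $K$. Take $h\in S$ vanishing on a finite $\delta$-net of $K$,
and $t\in[0,2]$ with $\|f+th\|=1$. Then $f+th$ differs from $f$ by at most
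$2\delta$ on $K$.

If $\sigma$ is not a polynomial, then $T(\sigma)$ contains $e^{i\lambda t}$ for
some $\lambda\neq0$. Let a measure $\mu$ on $K$ annihilate
$\mathcal{N}(\sigma,S)$. Then $\int e^{i\lambda f}d\mu=0$ for $f\in S$, and
hence for $\|f\|<1$. So for every $f\in X^{\ast}$ the entire function
$\zeta\mapsto\int e^{\zeta f}d\mu$ vanishes on a segment, and therefore
everywhere. As in \cite{Ism}, the functions $e^{f}$, $f\in X^{\ast}$, span a
dense subspace of $C(K)$ by the Stone--Weierstrass theorem. Thus $\mu=0$, and
$\sigma$ is universal. This proves (a), and also (b), both sides of which are
false in this case.

Let $\dim X<\infty$. Part (a) is the case $\Gamma=\{0\}$ of Theorem 2.1. For
(b), suppose that
\begin{equation*}
|\cos t|=\frac{2}{\pi}+\frac{4}{\pi}\sum_{n=1}^{\infty}
\frac{(-1)^{n+1}}{4n^{2}-1}\cos2nt
\end{equation*}
is exceptional. Then $\Gamma\neq\{0\}$, and by (2.4) some nonzero $F\in\B_{d}$
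is divisible by $P_{2}P_{4}\cdots P_{2n}$ for every $n$. If $u\in\R^{d}$ and
$F(u)\neq0$, then the numbers $2n/a_{j}(u)$ are among the zeros of
$\zeta\mapsto F(\zeta u)$, with multiplicities. By (B),
\begin{equation*}
\sum_{j}\big\lfloor r|a_{j}(u)|/2\big\rfloor=O(r).
\end{equation*}
Dividing by $r$ and applying Fatou's lemma, we get
$\sum_{j}|a_{j}(u)|<\infty$. By (2.6) and (2.8), $\Gamma=\C$. The frequencies
of $|\cos t|$ violate (2.1), so cases (i) and (ii) of Theorem 2.1 are excluded.
Hence $S$ is hyperbolic, and by (iii) every mean-periodic function is
exceptional. All other functions are universal by the first assertion of
Theorem 2.1. The proof is complete.

\bigskip

\textbf{Remark 1.} Neither test function in part (a) can be omitted. Consider
the norms on $\R^{2}$ with unit balls
\begin{equation*}
\{w:|w_{2}|\leq\cos w_{1},\ |w_{1}|\leq\pi/2\}\qquad\text{and}\qquad
\{w:|w_{2}|\leq2-\cosh w_{1}\}.
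\end{equation*}
For the first, $(z_{2}^{2}-\cos^{2}z_{1})\widehat{\varphi}\in\B_{2}$ vanishes
on $S$, so $\cos t$ is exceptional. By analytic continuation, $V$ contains
$(c,\cos c)$ for all $c\in\C$. Thus $P(\cdot,\cos c)$ vanishes on
$c+2\pi\mathbb{Z}$. If $\omega_{P}(r)=o(r)$, Jensen's formula would force
$P(\cdot,\cos c)\equiv0$ for every $c$, which is impossible. By (2.8),
$\Gamma=\R$. For the second norm,
$(z_{2}^{2}+(2-\cos z_{1})^{2})\widehat{\varphi}$ vanishes on $iS$, and the
same argument with $c+2\pi i\mathbb{Z}$ gives $\Gamma=i\R$.

\bigskip

\textbf{Remark 2.} Theorem 2.1 leaves exactly one situation undecided: $S$ is
hyperbolic, $\Gamma=\R$, and $\sigma$ is mean-periodic with real frequencies
that violate (2.1). We do not have an explicit criterion there. This situation
does not affect Theorem 2.2, and it does not arise for any of the norms in the
next section.

\bigskip

\begin{center}
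{\large \textbf{3. Some corollaries}}
\end{center}

We apply Theorem 2.1 to concrete spaces of vectors and matrices. By Theorem
2.2, nothing remains to be done for infinite-dimensional spaces such as
$l_{q}$, $c_{0}$, $L_{q}[0,1]$ and $C[0,1]$.

Following \cite{HV}, we call $p$ a \textit{real zero polynomial} if $p(0)\neq0$
and $\zeta\mapsto p(\zeta u)$ has only real zeros for every $u\in\R^{d}$. The
first corollary covers all norms whose unit balls are described by finitely
many polynomial inequalities.

\bigskip

\textbf{Corollary 3.1.} \textit{Suppose that a nonzero polynomial vanishes on
the unit sphere $S\subset\R^{d}$, and let $p$ be such a polynomial of least
degree. Then the exceptional functions are exactly}

(i) \textit{the exponential polynomials, if $p(0)=0$;}

(ii) \textit{the mean-periodic functions satisfying (2.1), if $p(0)\neq0$ and
$p$ is not a real zero polynomial;}

(iii) \textit{all mean-periodic functions, if $p$ is a real zero polynomial.}

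\bigskip

\textbf{Proof.} For every $\lambda\neq0$, the function
$p(z/\lambda)\widehat{\varphi}(z)$ belongs to $\B_{d}$ and vanishes on
$\lambda S$. Hence $\Gamma=\C$. By Step 2 with $F_{0}=p$, the set $V$ is a
union of irreducible components of $\{p=0\}$. These are the zero sets of the
irreducible factors of $p$, so $V=\{p=0\}$ by minimality of the degree. Now
apply Theorem 2.1.

\bigskip

Ellipsoids and polytopes fall under (iii). All three cases occur in one family
of planar norms. For $a>0$, let $S$ be the boundary of the convex hull of the
two discs of radius $1$ centered at $(\pm a,0)$. Then
\begin{equation*}
p(w)=(w_{2}^{2}-1)\big((w_{1}-a)^{2}+w_{2}^{2}-1\big)
\big((w_{1}+a)^{2}+w_{2}^{2}-1\big).
\end{equation*}
For $a<1$ the origin lies inside both circles, and we are in case (iii). For
$a=1$ we are in case (i). For $a>1$ the polynomial $p(0,\zeta)$ has nonreal
zeros, and we are in case (ii). Thus the Weierstrass function
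$\sum_{n\geq1}2^{-n}\cos(2^{n}t)$ is universal only for $a=1$, whereas
$|\cos t|$ is universal exactly for $a\geq1$.

\bigskip

\textbf{Corollary 3.2.} \textit{Let $2\leq d<\infty$, $1\leq q\leq\infty$ and
$S=\{w\in\R^{d}:\|w\|_{q}=1\}$. The exceptional functions are exactly}

(i) \textit{the polynomials, if $q$ is irrational;}

(ii) \textit{the mean-periodic functions satisfying (2.1), if $q$ is rational
and $q\neq1,2$;}

(iii) \textit{all mean-periodic functions, if $q\in\{1,2,\infty\}$.}

\noindent\textit{In particular, $\cos t$ is universal if and only if $q$ is
irrational, and $|\cos t|$ is universal if and only if
$q\notin\{1,2,\infty\}$.}

\bigskip

\textbf{Proof.} Let $q<\infty$. We first show that
\begin{equation*}
e^{2\pi ik/q}S\subset V\qquad(k\in\mathbb{Z}). \tag{3.1}
\end{equation*}
The vectors with at least two nonzero coordinates are dense in $S$. Such a
vector has the form $w=\xi_{0}^{1/q}w'+(1-\xi_{0})^{1/q}w''$, where
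$0<\xi_{0}<1$ and $w',w''\in S$ have disjoint supports. If an entire function
$F$ vanishes on $S$, then
\begin{equation*}
F\big(\xi^{1/q}w'+(1-\xi)^{1/q}w''\big)=0\qquad(0<\xi<1).
\end{equation*}
Continue this identity analytically along a loop based at $\xi_{0}$ that winds
$k$ times around both $0$ and $1$. We obtain $F(e^{2\pi ik/q}w)=0$, which
proves (3.1).

If $q$ is irrational, the numbers $e^{2\pi ik/q}$ are dense in the unit circle.
Then $V$ contains every line $\C w$ with $w\in S$. Hence $V=\C^{d}$ and
$\Gamma=\{0\}$, which gives (i).

Let $q$ be rational, write $q/2=a/b$ with positive integers $a,b$, and put
$t_{j}=w_{j}^{2}$. The product
\begin{equation*}
\prod_{\varepsilon_{1}^{b}=\cdots=\varepsilon_{d}^{b}=1}
\Big(1-\sum_{j=1}^{d}\varepsilon_{j}y_{j}\Big)
\end{equation*}
is a symmetric polynomial in $y_{1}^{b},\ldots,y_{d}^{b}$. With
$y_{j}=t_{j}^{a/b}$ it becomes a symmetric polynomial in $t_{1},\ldots,t_{d}$,
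and so a polynomial in $w$. It vanishes on $S$ and equals $1$ at the origin.
Thus $\Gamma=\C$ and $0\notin V$. If $q\neq1,2$, then $e^{2\pi i/q}$ is not
real, so $S$ is not hyperbolic by (3.1). This gives (ii).

For $q=1,2,\infty$, respectively, $S$ lies in the zero set of the polynomial
\begin{equation*}
\prod_{\varepsilon\in\{\pm1\}^{d}}\Big(1-\sum_{j}\varepsilon_{j}\sqrt{t_{j}}
\Big),\qquad1-\sum_{j}t_{j},\qquad\prod_{j}(1-t_{j}).
\end{equation*}
Each of these is a real zero polynomial in $w$. Hence $\Gamma=\C$ and $S$ is
hyperbolic, which gives (iii).

\bigskip

The last corollary concerns the networks with matrix inputs from
\cite[Corollary 3.1]{Ism}. The Schatten norm $\|W\|_{q}$ of a matrix $W$ is the
$l_{q}$ norm of its singular values. The values $q=1,2,\infty$ give the
nuclear, Frobenius and spectral norms.

\bigskip

\textbf{Corollary 3.3.} \textit{Let $n,m\geq2$ and $1\leq q\leq\infty$. The
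set}
\begin{equation*}
\spn\{\sigma(\operatorname{trace}(W^{T}A)-\theta):W\in M_{n\times m}(\R),\
\|W\|_{q}=1,\ \theta\in\R\}
\end{equation*}
\textit{of functions of $A\in M_{n\times m}(\R)$ is dense in $C(K)$ for every
compact $K$ if and only if $\sigma$ lies outside the class assigned to $q$ in
Corollary 3.2.}

\bigskip

\textbf{Proof.} Let $q<\infty$. Matrices of rank at least two are dense in $S$.
Splitting the singular value decomposition of such a matrix into two nonzero
parts, we write it as $\xi_{0}^{1/q}W'+(1-\xi_{0})^{1/q}W''$, where
$0<\xi_{0}<1$ and $\xi^{1/q}W'+(1-\xi)^{1/q}W''\in S$ for all $0<\xi<1$. So
(3.1) holds. For the rest of the preceding proof, including the case
$q=\infty$, let $t_{1},\ldots,t_{m}$ be the eigenvalues of $W^{T}W$. Every
polynomial used there is symmetric in the $t_{j}$, and is therefore a
polynomial in the entries of $W$. The argument then applies without change.

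\bigskip

\end{document}
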